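# When Can Identifiable Concepts Be Found by Local Search?

Claude

*Autonomous unpublished manuscript*

## Abstract

Leemann et al. (2023) showed that dependent concepts can be identified in a trained encoder by making their input gradients disjoint or orthogonal. Their guarantees describe global minima, while their practical algorithms use gradient descent. We ask when every *local* minimum identifies the concepts. For their disjointness loss, this holds for all data if and only if there are at most three components. It holds in every dimension if the relative gradient magnitudes vary by less than an absolute constant factor. Without such a bound the failure is universal: in high dimension, changing only the distribution of the components places a local minimum near any prescribed explanation. The other three proposed losses also have spurious minima. Finally, we give a repair. If the Gram matrices of the absolute gradients are averaged before they are normalized, every local minimum identifies the concepts, in every dimension and on every dataset that satisfies the original assumptions.

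## 1 Introduction

Post-hoc concept discovery searches a trained embedding space for directions that correspond to the components that generated the data. Without labels, trust in these directions has to come from theory. Leemann et al. (2023) supply such a theory through *disjoint mechanism analysis* (DMA) and *independent mechanism analysis* (IMA). Both criteria use the Jacobian of the encoder and allow arbitrary dependence between the components.

Closed-form solutions exist for exact Jacobians. On trained encoders, the authors instead minimize a loss averaged over images. They find that DMA usually performs better than IMA and suggest that it may be easier to optimize. Their theorems leave open whether a local minimum of either loss is meaningful, even when all assumptions hold exactly.

We show that the distribution of the components, which is irrelevant to the global minima of the DMA loss, can control its local minima. Our contributions are as follows. **(1)** We prove a dimension-free condition under which all local minima of the DMA loss are correct, and derive a pooled loss that needs no such condition. **(2)** We show that the original DMA loss is safe for all data exactly up to three components. **(3)** We show that spurious minima of both losses can approximate any explanation. **(4)** We construct spurious minima of both determinant variants, in which each concept mixes almost half of all components.

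## 2 Related Work

**Identifiability from Jacobians.** IMA is due to Gresele et al. (2021). Identifiability from disjoint Jacobian supports has been extended to nonlinear representations by Brady et al. (2023) and Matthes et al. (2025). Squires and Ravikumar (2026) give a general framework for identifiable concept extraction. These works characterize exact solutions. We know of no earlier analysis of the local minima of the DMA losses.

**Frame potentials.** For one image, the IMA loss is a frame potential, whose local minima are global (Benedetto and Fickus, 2003; Mixon et al., 2021). This is the closest earlier result. The DMA loss restricts the potential to nonnegative vectors and averages it over different inner products. Nonnegativity alone can create spurious minima in other problems (Zhang, 2025). Jiang et al. (2023) study a different penalty for nonnegative orthogonality, and Jin (2026) treats the $\ell_4$ objective on the orthogonal group. One of our steps uses the classical concavity of fidelity in each argument (Jozsa, 1994).

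**Joint diagonalization.** The determinant form of the IMA loss is the criterion of Pham (2001). He and Kressner (2022) note the lack of global guarantees for optimization-based joint diagonalization and analyze a spectral alternative.

## 3 Analysis

We first reduce the losses to functions of a $K\times K$ matrix and then study their local minima. The proofs are in Appendix A.

### 3.1 Problem Formalization

Components $z\in\mathbb R^K$ generate an image $g(z)\in\mathbb R^L$. The generator satisfies IMA if the columns of its Jacobian $J_g$ are orthogonal, and DMA if they have disjoint supports. The encoder $f$ is assumed *faithful*: $f(g(z))=Dz$ for an invertible matrix $D$, and $J_f$ vanishes on the orthogonal complement of the columns of $J_g$. A concept matrix $M$ is *identifying* if $A=MD$ is a scaled permutation matrix.

For each image, form one of the Gram matrices

$$G^{\rm DMA}=|MJ_f|\,|MJ_f|^\top,\qquad G^{\rm IMA}=(MJ_f)(MJ_f)^\top ,$$

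where absolute values are entrywise. Equation (1) and Algorithm 2 of Leemann et al. define the losses

$$\mathcal L=\mathbb E\sum_{i\ne j}\frac{G_{ij}^2}{G_{ii}G_{jj}},\qquad \mathcal L^{\det}=\mathbb E\Big[\sum_i\log G_{ii}-\log\det G\Big].$$

A subscript indicates the choice of $G$, and we always assume that $g$ satisfies the corresponding condition. Matrices with a zero row are excluded. The following is a form of their transfer lemma.

**Lemma 3.1 (Reduction).** *Let $\gamma_k=\|\partial_kg(z)\|^{-2}$ and $\Gamma=\operatorname{diag}(\gamma)$. Then $G^{\rm DMA}=|A|\Gamma|A|^\top$ and $G^{\rm IMA}=A\Gamma A^\top$.*

We therefore work with $A$, and write $S_i$ for the support of its $i$-th row.

**Definition 3.1 (Spurious minima and traps).** A local minimum is *spurious* if it is not identifying. The losses are invariant under row scaling, so we may freeze one nonzero entry in each row. A *trap* is a compact box in the remaining coordinates that contains no identifying matrix, and on which the minimum of the loss is smaller than its minimum on the boundary.

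A trap contains a spurious minimum. It also contains an open set from which no continuous path of non-increasing loss escapes.

Whenever we construct a distribution, we use the *exponential model*

$$g(z)=(e^{z_1},\dots,e^{z_K},0,\dots,0),\qquad f(x)=D(\log x_1,\dots,\log x_K)^\top .$$

It satisfies DMA, IMA and faithfulness. Since $\gamma_k=e^{-2z_k}$, every law of $\gamma$ on $(0,\infty)^K$ arises from a law of $z$.

### 3.2 Recovery via Bounded Spread and Pooling

**Definition 3.2 (Spread).** The data have *spread at most $\kappa$* if there are constants $b_k>0$ and a function $t(z)>0$ such that, almost surely, $1\le\gamma_k(z)/(b_kt(z))\le\kappa$ for all $k$.

Linear generators have spread one.

**Theorem 3.1 (Recovery under bounded spread).** *There is an absolute constant $\varepsilon_0\in(0,1]$ such that, for every $K$ and all data of spread at most $1+\varepsilon_0$, every local minimum of $\mathcal L_{\rm DMA}$ is identifying.*

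This suggests a change to the loss. For a batch of images, let $\bar G$ be the mean of $G^{\rm DMA}$ over the batch, and define

$$\mathcal L_{\rm pool}=\operatorname*{mean}_{\text{batches}}\ \sum_{i\neq j}\frac{\bar G_{ij}^2}{\bar G_{ii}\bar G_{jj}} .$$

It uses the same Jacobians as the original loss.

**Corollary 3.1 (Recovery via pooling).**

*(a) If a finite dataset is used as one batch, every local minimum of $\mathcal L_{\rm pool}$ is identifying. No condition on $K$ or on the spread is needed.*

*(b) Suppose $b_k\le\gamma_k\le\kappa b_k$ for all $k$. Draw $N$ batches, each of at least $27\varepsilon_0^{-2}\kappa\log(2NK/\delta)$ independent images. With probability at least $1-\delta$, every local minimum of $\mathcal L_{\rm pool}$ is identifying.*

The batch size is logarithmic in $K$ because $\varepsilon_0$ does not depend on $K$.

### 3.3 Spurious Concepts via Dependence

For unrestricted data, the original loss has a sharp threshold.

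**Theorem 3.2 (Threshold at three components).**

*(a) If $K\le3$, every local minimum of $\mathcal L_{\rm DMA}$ is identifying, for every law of $z$.*

*(b) For every $K\ge4$, there is a law of $z$ in the exponential model under which $\mathcal L_{\rm DMA}$ and $\mathcal L_{\rm IMA}$ have a common trap of invertible matrices.*

As $K$ grows, such traps can be placed almost anywhere.

**Theorem 3.3 (Universality).** *Let $K$ be sufficiently large, and let $B\in\mathbb R^{K\times K}$ be any matrix with unit rows. There is a law of $z$ in the exponential model under which $\mathcal L_{\rm DMA}$ and $\mathcal L_{\rm IMA}$ have a common trap, all of whose elements $A$ are invertible and satisfy*

$$\frac1K\|A-B\|_F^2\le 9\sqrt{\frac{\log K}{K}} .$$

*The law can be chosen uniform on at most $2K^2$ images, or with an everywhere positive density.*

The generator and the encoder do not depend on $B$. With a positive density, almost every pair of images has distinct ratios $\gamma_k(z)/\gamma_k(z')$. This is the non-equal magnitude ratios (NEMR) condition of Leemann et al., so their identifiability theorems apply to these examples.

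### 3.4 Spurious Concepts via the Determinant

Pooling does not repair the determinant loss, which already fails for constant $\Gamma$.

**Theorem 3.4 (Projective minima).** *Let $K=2^n-1$ with $n\ge3$. Index rows and columns by the nonzero vectors of $\mathbb F_2^n$. Put $P_{xy}=1$ if $x\cdot y=0$, and $P_{xy}=0$ otherwise.*

*(a) If $\Gamma$ is constant, then $P\Gamma^{-1/2}$ is a spurious local minimum of $\mathcal L^{\det}_{\rm DMA}$, strict up to row scaling.*

*(b) In the exponential model, there are independent, identically distributed components satisfying NEMR for which $\mathcal L^{\det}_{\rm IMA}$ has a trap around $P$.*

Each row of $P$ mixes $(K-1)/2$ components. For $K=7$, it is the incidence matrix of the Fano plane.

| Loss | All local minima identify | Spurious minima occur |
|---|---|---|
| $\mathcal L_{\rm DMA}$ | $K\le3$, or spread $\le1+\varepsilon_0$ | every $K\ge4$ |
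| $\mathcal L_{\rm IMA}$ | not studied | every $K\ge4$ |
| $\mathcal L^{\det}_{\rm DMA}$ | not studied | $K=2^n-1\ge7$, linear generators |
| $\mathcal L^{\det}_{\rm IMA}$ | not studied | $K=2^n-1\ge7$, independent components |
| $\mathcal L_{\rm pool}$, one batch | always | never |

*Table 1: Local minima under the exact assumptions of the identifiability theorems.*

## 4 A Four-Component Example

The proof of Theorem 3.3 uses very large spreads. The following example needs only eight images, whose gradient norms are in the ratios $1:3:9:27$.

Suppose $K\ge3$ and $S_i=\{i,i+1\}$, with indices modulo $K$. Set

$$\theta_i=\log\Big|\frac{a_{i,i+1}}{a_{ii}}\Big|+\frac12\log\frac{\gamma_{i+1}}{\gamma_i},\qquad \tau_i=\tanh\theta_i .$$

The squared cosine between rows $i$ and $i+1$ is $(1+\tau_i)(1-\tau_{i+1})/4$. Hence

$$\mathcal L_{\rm DMA}=\frac K2-\frac12\,\mathbb E\sum_i\tau_i\tau_{i+1}.\tag{1}$$

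Take $K=4$. Let $A_0$ have rows $e_i+e_{i+1}$, with one entry negated so that it is invertible. Let $\gamma$ be uniform on the eight rotations and reflections of $(1,9,81,729)$. At $A_0$, the first image has $\tau=(\alpha,\alpha,\alpha,-\beta)$, where $\alpha=4/5$ and $\beta=364/365$.

Differentiate $\mathbb E\sum_i\tau_i\tau_{i+1}$ in the four log-ratios. The gradient has entries $\mathbb E[(1-\tau_i^2)(\tau_{i-1}+\tau_{i+1})]$, which vanish by reflection symmetry. The Hessian is circulant, with

- diagonal entries $-\alpha[(1-\alpha^2)(2\alpha-\beta)-\beta(1-\beta^2)]<-0.169$,
- neighboring entries $\frac12(1-\alpha^2)(2-\alpha^2-\beta^2)\in(0,0.066)$,
- all other entries zero.

It is therefore negative definite, and the Hessian of the loss is positive definite.

Every column outside $S_i$ belongs to a row that overlaps row $i$. The loss is smooth in $|A|$, and so has a positive derivative in each zero entry of $|A_0|$. Thus $A_0$ is a strict local minimum up to row scaling. If $D=A_0$, this minimum is $M=I$, the initialization used by Leemann et al.

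## 5 Discussion

**Limitations.** We assume exact mechanisms and exact faithfulness. In this setting the concepts can also be computed in closed form, so our negative results concern the losses and do not imply computational hardness. We do not show that traps are common in natural data, and we prove no convergence rate. The largest safe spread lies between $1+\varepsilon_0$ and $729$, and we have not optimized either bound. We analyze the squared Frobenius norm in Equation (1) of Leemann et al.; their Algorithm 1 omits the square.

**Choosing a loss.** There are eight ways to choose between DMA and IMA, between the Frobenius and determinant forms, and between per-image and fully pooled normalization. Exactly one makes every local minimum identifying for all dimensions and datasets, namely $\mathcal L_{\rm pool}$.

- The four per-image losses fail by Theorems 3.2 and 3.4.
- The pooled DMA determinant loss fails by Theorem 3.4(a).
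- Both pooled IMA losses vanish at $Q\bar\Gamma^{-1/2}$ for every orthogonal $Q$, where $\bar\Gamma$ is the mean of $\Gamma$.

## 6 Conclusion

**Summary.** Distribution-free identifiability extends to the local minima of the DMA loss only up to three components. Averaging before normalizing extends it to every dimension.

**Outlook.** The case $K=3$ of the IMA loss and the largest safe spread remain open. The pooled loss has yet to be tested on trained encoders.

## A Proofs

### A.1 Reduction (Lemma 3.1)

Faithfulness gives $J_f=D(J_g^\top J_g)^{-1}J_g^\top$. Thus $MJ_f=A\Gamma^{1/2}U$, where $U=\Gamma^{1/2}J_g^\top$ has orthonormal rows. This proves the IMA formula. Under DMA, each column of $U$ has at most one nonzero entry. Hence $|MJ_f|=|A|\Gamma^{1/2}|U|$ and $|U||U|^\top=I$. ∎

We use the following notation below. Put $p_{ik}=a_{ik}^2$ and, for each image,

$$d_i=\sum_k\gamma_kp_{ik},\qquad r_{ik}=\frac{\gamma_k}{d_i},\qquad \pi_{ik}=r_{ik}p_{ik},\qquad c_{ij}=\sum_k\sqrt{\pi_{ik}\pi_{jk}} .$$

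Then $\mathcal L_{\rm DMA}=\mathbb E\sum_{i\ne j}c_{ij}^2$. A local minimum in $A$ is a local minimum in $p$ on the nonnegative orthant. Derivatives of $c_{ij}$ in the logarithms of the nonzero entries are bounded uniformly in $\gamma$, so they commute with the expectation.

### A.2 Bounded Spread Ensures Recovery (Theorem 3.1 and Corollary 3.1)

Absorb $b_k$ into the columns of $A$ and cancel $t(z)$. We may then assume $1\le\gamma_k\le1+\varepsilon$. Fix a local minimum, scaled so that $\sum_kp_{ik}=1$. Then $|r_{ik}-1|\le\varepsilon$. All constants in $O(\cdot)$ are absolute, and $\varepsilon$ is sufficiently small.

Set $v_i=\sum_{j\neq i}c_{ij}^2$, $\lambda_i=\mathbb Ev_i$ and $h_{ik}=\sum_{j\ne i}\pi_{jk}$. As a function of row $i$, the loss is $2\mathbb Ev_i$ plus a constant. Moreover $v_i=n_i/d_i$, where

$$n_i=\sum_k\gamma_kh_{ik}p_{ik}+\sum_{j\ne i}\sum_{k\ne l}\sqrt{\gamma_k\gamma_l\pi_{jk}\pi_{jl}}\,\sqrt{p_{ik}p_{il}}\tag{2}$$

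and the last sum is over ordered pairs. For $k\in S_i$, write $\partial_k=\partial/\partial p_{ik}$. Then

$$\partial_kv_i=r_{ik}(h_{ik}+q_{ik}-v_i),\qquad \partial_k^2v_i=-\frac{r_{ik}q_{ik}}{2p_{ik}}-2r_{ik}\,\partial_kv_i,\tag{3}$$

with $q_{ik}=\sum_{j\ne i}\sum_{l\ne k}\sqrt{\pi_{jk}\pi_{jl}\pi_{il}/\pi_{ik}}\ge0$.

Call a column $l$ *remote from* row $i$ if no support contains $l$ and meets $S_i$. In particular, $l\notin S_i$. Raising $p_{il}$ from zero then changes only the first sum in (2), so minimality gives

$$\mathbb E[r_{il}(h_{il}-v_i)]\ge0.\tag{4}$$

**Step 1: every $\lambda_i$ is at most 3.** Let $k\in S_i$. Since $\mathbb E\partial_kv_i=0$ and $h_{ik},q_{ik},v_i\ge0$, equation (3) gives

$$\mathbb E|\partial_kv_i|\le2\,\mathbb E[r_{ik}v_i]=O(\lambda_i).\tag{5}$$

The condition $\mathbb E\partial_k^2v_i\ge0$ now yields

$$\mathbb E[r_{ik}q_{ik}]\le-4p_{ik}\,\mathbb E[(r_{ik}-1)\partial_kv_i]=O(\varepsilon)\lambda_i .$$

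Let $s_k=\sum_jp_{jk}$, so that $h_{ik}=(1+O(\varepsilon))(s_k-p_{ik})$. Substituting into $\mathbb E\partial_kv_i=0$ gives

$$s_k-p_{ik}=(1+O(\varepsilon))\lambda_i\qquad(k\in S_i).\tag{6}$$

Since $\sum_ks_k=K$, some column $l$ has $s_l\le1$. If $l$ is remote from row $i$, then (4) gives $\lambda_i\le1+O(\varepsilon)$. Otherwise some row $j$, possibly $i$, contains $l$ and some $k\in S_i$. Applying (6) to $(j,l)$, $(j,k)$ and $(i,k)$ in turn gives

$$\lambda_j\le1+O(\varepsilon),\qquad s_k\le2+O(\varepsilon),\qquad\lambda_i\le2+O(\varepsilon).$$

**Step 2: two supports share at most one column.** For distinct $k,l\in S_i$, let primes denote derivatives along $p_i+t(e_k-e_l)$. We have $v_i''=n_i''/d_i-2(d_i'/d_i)v_i'$ and $|d_i'/d_i|\le\varepsilon$. By (5) and Step 1,

$$\mathbb Ev_i''=\mathbb E[n_i''/d_i]+O(\varepsilon).\tag{7}$$

Suppose rows $i\ne j$ both contain $k$ and $l$, and name them so that $p_{ik}p_{il}\le p_{jk}p_{jl}$. Every term of (2) is concave in $t$, and

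$$\big(\sqrt{p_{ik}p_{il}}\big)''=-\frac{(p_{ik}+p_{il})^2}{4(p_{ik}p_{il})^{3/2}}\le-\frac1{\sqrt{p_{ik}p_{il}}}.$$

The terms $(j,k,l)$ and $(j,l,k)$ alone give $\mathbb Ev_i''\le-2+O(\varepsilon)<0$, a contradiction.

**Step 3: supports of size at least two are disjoint.** Call such rows *wide*. By Step 2, while the supports stay fixed, each $n_i$ is linear in row $i$ and the loss is $\mathbb E\sum_{i\ne j}\sum_k\pi_{ik}\pi_{jk}$.

Suppose two wide rows $i,j$ share $k$. Choose $l\in S_i\setminus\{k\}$ and $m\in S_j\setminus\{k\}$, and move $p_i$ by $t(e_k-e_l)$ and $p_j$ by $u(e_k-e_m)$. By (7), both pure second derivatives of the loss are $O(\varepsilon)$. The mixed derivative is $2\mathbb E[\partial_t\pi_{ik}\,\partial_u\pi_{jk}]=2+O(\varepsilon)$. The Hessian is indefinite, a contradiction.

**Step 4: counting.** Partition the columns into blocks, consisting of the supports of the wide rows and the remaining single columns. Every row is supported in one block. Let $N_k$ count the rows with support $\{k\}$.

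For a wide row $i$ and $k\in S_i$, we have $h_{ik}=N_k$, $q_{ik}=0$ and $v_i=\sum_l\pi_{il}N_l$. Stationarity at a $k\in S_i$ with the largest $N_k$ forces $N_k$ to be constant on $S_i$.

Suppose the loss is positive. Then some block is either a wide support with $N_k\ge1$ or a single column with $N_k\ge2$. This block has more rows than columns, and it contains a row $i$ with $v_i\ge1$ on every image.

Another block must have fewer rows than columns. It is an empty column or a wide support with $N_k=0$. Any column $l$ in it is remote from row $i$ and has $h_{il}<1$ on every image. This contradicts (4).

The loss is therefore zero. The $K$ supports are nonempty and disjoint, so $A$ is a scaled permutation. ∎

**Proof of Corollary 3.1.** We have $\bar G=|A|\bar\Gamma|A|^\top$. Thus $\mathcal L_{\rm pool}$ equals $\mathcal L_{\rm DMA}$ for the empirical law of the batch means $\bar\gamma$. A single batch has spread one, which proves (a).

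For (b), the variables $\gamma_k/(\kappa b_k)$ lie in $[0,1]$ and have mean at least $1/\kappa$. For a batch of size $m$, the multiplicative Chernoff bound gives

$$\Pr\big(|\bar\gamma_k/\mathbb E\gamma_k-1|>\varepsilon_0/3\big)\le2e^{-\varepsilon_0^2m/(27\kappa)}.$$

Take a union bound over the $NK$ means. With probability at least $1-\delta$, the spread is at most $(1+\varepsilon_0/3)/(1-\varepsilon_0/3)\le1+\varepsilon_0$. ∎

### A.3 Three Components Ensure Recovery (Theorem 3.2(a))

The case $K=1$ is trivial. Let $A$ be a local minimum, and assume without loss of generality that $A\ge0$. Its rows are not all parallel, since the loss would then be maximal and could be lowered by any perturbation that separates them.

With $\alpha_{ik}=\sqrt{\pi_{ik}}$,

$$\frac{\partial c_{ij}}{\partial\log a_{ik}}=\alpha_{ik}\sum_l\alpha_{il}(\alpha_{il}\alpha_{jk}-\alpha_{ik}\alpha_{jl}).$$

The sign of each bracket does not depend on the image. Say that row $i$ *leads* the ordered pair $(k,l)$ if $a_{ik}a_{jl}\ge a_{il}a_{jk}$ for all $j$. Stationarity gives the following rule.

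> **(R)** Let $k\in S_i$. Suppose row $i$ leads $(k,l)$ for all $l\in S_i\setminus\{k\}$, or leads $(l,k)$ for all such $l$. Then the restriction of every row to $S_i$ is a multiple of row $i$.

Indeed, all brackets with $l\in S_i$ have the same sign, and a nonzero bracket implies $c_{ij}>0$. They must therefore all vanish.

If $K=2$, a row of full support leads $(1,2)$ or $(2,1)$, and (R) makes the rows parallel. So both supports are singletons, and they differ. Now let $K=3$.

**Case 1: some support is a singleton.** Say $S_1=\{1\}$. For $j=2,3$, write $\alpha_j=(x_j,y_j\omega_j)$ with $y_j=\sqrt{1-x_j^2}$ and a nonnegative unit vector $\omega_j\in\mathbb R^2$. Put $\rho=\langle\omega_2,\omega_3\rangle$. Half the loss of an image is

$$\ell=x_2^2+x_3^2+(x_2x_3+\rho y_2y_3)^2 .$$

The conditions $x_j=0$ and $y_j=0$ do not depend on the image. Neither does $\rho=1$ when $y_2y_3>0$.

If $y_2=0$, then $\ell=1+2x_3^2$, so minimality in row 3 forces $x_3=0$. Add to row 2 a small nonnegative vector supported in $\{2,3\}$ and not parallel to row 3. This gives $\ell=x_2^2+\rho^2y_2^2<1$, a contradiction. Hence $y_2>0$, and likewise $y_3>0$.

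With $u_j=x_j/y_j$,

$$\ell=1-(1-\rho^2)y_2^2y_3^2+2(1-\rho)x_2^2x_3^2+2\rho\,\frac{u_2u_3(1+u_2u_3)}{(1+u_2^2)(1+u_3^2)} .$$

Multiply $a_{21}$ and $a_{31}$ by a common factor $s$. This multiplies both $u_j$ by $s$ and fixes $\rho$. If $u_2u_3>0$, the logarithm of the last fraction has derivative

$$2\Big(y_2^2+y_3^2-\frac1{1+u_2u_3}\Big)>0$$

in $\log s$, because $\max_jy_j^2\ge1/(1+u_2u_3)$. Every term of $\ell$ is thus non-decreasing in $s$. The sum is strictly increasing except in two situations, so one of them must hold.

- $x_2=x_3=0$. The case $K=2$, applied to the last two rows and columns, shows that $A$ is identifying.
- $\rho=1$ and, say, $x_3=0$. Turning row 3 within the last two columns lowers $\ell=x_2^2+\rho^2y_2^2$, a contradiction.

**Case 2: no support is a singleton.** All ratios $a_{ik}/a_{il}\in[0,\infty]$ with $k\ne l$ are defined. Each of the six ordered pairs is led by a row with the largest ratio. Let $k,l,m$ denote the three columns in any order.

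First, the three rows cannot share a ratio $a_{ik}/a_{il}\in(0,\infty)$. If they did, then since they are not all parallel, the row with the largest $a_{im}/a_{ik}$ would have full support. It would lead $(m,k)$ and $(m,l)$, and (R) would make all rows parallel.

A row of full support leads at most one pair. Two pairs with the same first or the same second index are excluded by (R). Leading $(k,l)$ and $(l,m)$ implies leading $(k,m)$. Leading $(k,l)$ and $(l,k)$ gives a shared ratio.

A row with support $\{k,l\}$ leads neither $(k,l)$ nor $(l,k)$, since (R) would give a shared ratio. It leads neither $(m,k)$ nor $(m,l)$, since all rows would then have support $\{k,l\}$ and one of them would lead $(k,l)$. So it leads only $(k,m)$ and $(l,m)$.

To cover six pairs, the supports must be the three edges of a triangle, and (1) applies. The sum $\sigma=\sum_i\theta_i$ does not depend on the image. The addition formula for $\cosh$ gives

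$$\mathcal L_{\rm DMA}=2-\tfrac12\mathbb ER,\qquad R=\frac{\cosh\sigma}{\prod_i\cosh\theta_i}.$$

Add $t$ to all three log-ratios and put $\bar\tau=\tanh\sigma$. Then

$$(\log R)'=3\bar\tau-\sum_i\tau_i,\qquad(\log R)''=6-9\bar\tau^2+\sum_i\tau_i^2 .$$

Let $\tilde{\mathbb E}$ be the expectation reweighted by $R/\mathbb ER$. Stationarity gives $\tilde{\mathbb E}\sum_i\tau_i=3\bar\tau$, so $\tilde{\mathbb E}\sum_i\tau_i^2\ge3\bar\tau^2$ by Cauchy–Schwarz. Since $R''\ge R(\log R)''$,

$$\mathbb ER''\ge6(1-\bar\tau^2)\,\mathbb ER>0 .$$

The loss has negative second derivative, so Case 2 cannot occur. ∎

### A.4 Separated Supports Create Traps (Theorems 3.2(b) and 3.3)

Call the supports *separated* if:

1. each has at least two elements, and none is contained in another;
2. for every $i$ and every ordered pair of distinct $k,l\in S_i$, there is a *witness* $j$ such that $k\in S_j$, $l\notin S_j$, and $S_i\cup S_j$ contains no third support.

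This is a variant of the cover-free property of Erdős et al. (1982).

**Lemma A.1.** *Let $A^0$ be invertible with separated supports. Every neighborhood of $A^0$ contains a box around $A^0$ that is a common trap of $\mathcal L_{\rm DMA}$ and $\mathcal L_{\rm IMA}$ for the uniform law on at most $2K^2$ images.*

**Proof.** Freeze an entry $l_i\in S_i$ in each row. For a large parameter $T$, use the coordinates

$$a_{ik}=a^0_{ik}e^{x_{ik}}\quad(k\in S_i\setminus\{l_i\}),\qquad a_{ik}=T^{-K}a^0_{il_i}x_{ik}\quad(k\notin S_i),$$

where the $S_i$ are the supports of $A^0$. Consider the box $|x_{ik}|\le\delta$, with $\delta$ small.

We specify an image by its column weights $w_k=\sqrt{\gamma_k}$. Its loss depends only on the normalized rows of $A\operatorname{diag}(w)$. To *stack* a set of columns means to give them distinct weights from $T,T^2,\dots,T^{K-1}$. Unmentioned columns receive weight $T^{-1}$. All limits below are for $T\to\infty$ and are uniform on the box. They are the same for both losses, because any two limiting rows share at most one column.

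*One image for each $k\notin S_i$.* Put $w_k=T^K$ and $w_{l_i}=1$, and stack the complement of $S_i\cup\{k\}$. Weighted off-support entries are $O(1)$ in column $k$ and $o(1)$ elsewhere.

Every row $j\ne i$ has a support entry outside $S_i$, with weight at least $T$. It therefore converges to a fixed signed basis vector outside $S_i$. This vector is $\pm e_k$ for exactly the $N$ rows containing $k$, and $N\ge1$ by invertibility. Row $i$ converges to $\pm(e_{l_i}+x_{ik}e_k)/\sqrt{1+x_{ik}^2}$. The loss of this image converges to

$$\text{const}+\frac{2Nx_{ik}^2}{1+x_{ik}^2}.\tag{8}$$

*Two images for each $k\in S_i\setminus\{l_i\}$.* Write $l=l_i$ and take a witness $j$ for $(k,l)$. Stack the complement of $S_i\cup S_j$, and put $w_k=1/|a^0_{ik}|$ and $w_l=2/|a^0_{il}|$.

Row $j$ converges to $\pm e_k$, and row $i$ to a vector supported on $\{k,l\}$. All other rows converge to fixed signed basis vectors outside $S_i\cup S_j$. The loss converges to a constant plus $2/(1+4e^{-2x_{ik}})$.

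Exchanging the roles of $k$ and $l$ gives a second image, with limit a constant plus $2/(1+4e^{2x_{ik}})$. The two limits sum to

$$\text{const}-\frac{30}{17+8\cosh 2x_{ik}}.\tag{9}$$

Both (8) and (9) depend on one coordinate and increase strictly with its absolute value. The average over all these images therefore has a limit that is uniquely minimized at the center of the box. For large $T$, the loss at the center is below its minimum on the boundary. Every row in the box has at least two nonzero entries, so no matrix in it is identifying. ∎

**Proof of Theorem 3.2(b).** For $K\ge4$, the supports $\{i,i+1\}$ are separated, with the neighboring rows as witnesses. Generic entries on these supports give an invertible matrix. Apply Lemma A.1 in a neighborhood of invertible matrices. ∎

**Proof of Theorem 3.3.** We use the standard random construction of cover-free families. Keep the diagonal positions, and delete each other position independently with probability $\eta=4\sqrt{\log K/K}$. For large $K$, $\eta\le1/2$. Let $S_i$ be the set of positions kept in row $i$.

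The probability that some support lies in the union of two others is at most $K^3(1-\eta^2/2)^{K-3}=o(1)$. The probability that, for some $k\ne l$, no support contains $k$ and omits $l$ is at most $K^2(1-\eta/2)^{K-2}=o(1)$. The probability of a singleton support is at most $K\eta^{K-1}=o(1)$. Thus the supports are separated with probability $1-o(1)$.

The deleted entries of $B$ have expected sum of squares at most $\eta K$. By Markov's inequality, this sum is at most $2\eta K$ with probability at least $1/2$. Fix a pattern with both properties.

Set the deleted entries to zero. An arbitrarily small perturbation of the kept entries makes them nonzero and the matrix invertible, because the diagonal is kept. We obtain $A^0$ with $\|A^0-B\|_F^2/K<9\sqrt{\log K/K}$, and Lemma A.1 applies.

Finally, the loss of an image is bounded and jointly continuous in $(A,z)$. Adding sufficiently small Gaussian noise to $z$ therefore changes the loss uniformly little on the box. This preserves the trap and gives a positive density. ∎

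### A.5 Projective Geometries Create Minima (Theorem 3.4)

**(a)** After rescaling the columns, assume $\Gamma=I$. On nonnegative matrices the loss is

$$\Phi(A)=\sum_i\log\|a_i\|^2-2\log|\det A| .$$

Put $N=2^n$, and let $m=N/2-1$ be the number of ones in each row of $P$. Let $H_{xy}=(-1)^{x\cdot y}$ for nonzero $x,y$, and let $\mathbf J$ be the all-ones matrix. Summing characters over a hyperplane gives $PH=\frac N2I-\mathbf J$. Since $P\mathbf J=m\mathbf J$,

$$P^{-1}=\frac2N\Big(H+\frac{\mathbf J}m\Big).$$

This symmetric matrix equals $1/m$ on the support of $P$ and is negative elsewhere. Hence $\nabla\Phi(P)=2(P/m-P^{-1})$ vanishes on the support and is positive off it.

By the second-order sufficient condition, it remains to check directions $E\ne0$ supported on $P$. Up to row scaling, we may take their row sums to be zero. As $E\mathbf J=0$,

$$\frac12\nabla^2\Phi(P)[E,E]=\frac{\|E\|_F^2}m+\frac4{N^2}\operatorname{tr}(EHEH).\tag{10}$$

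Normalize $\|E\|_F=1$, and extend $E$ by zero to a function of $w=(x,y)\in\mathbb F_2^{2n}$. Define

$$\chi(w)=(-1)^{x\cdot y},\qquad X=\operatorname{diag}(\chi),\qquad F_{ww'}=\frac1N(-1)^{x\cdot y'+x'\cdot y}.$$

The matrix $F$ is symmetric and orthogonal, and $XE=E$. Moreover $\operatorname{tr}(EHEH)=N\varphi$, where $\varphi=\langle E,FE\rangle$.

We have $\chi(w+w')=N\chi(w)\chi(w')F_{ww'}$ and $\sum_w\chi(w)=N$. It follows that both $XFX$ and $FXF$ have entries $\chi(w+w')/N$. This is the self-duality of the bent function $x\cdot y$ (Rothaus, 1976). With the projection $\Pi=(I+X)/2$, which fixes $E$,

$$\varphi=\langle E,XFXE\rangle=\langle FE,XFE\rangle=2\|\Pi FE\|^2-1\ge2\varphi^2-1 .$$

Hence $\varphi\ge-1/2$, and (10) is at least $1/m-2/N>0$. This proves (a).

**(b)** Let $S_i$ be the supports of $P$, and freeze one nonzero entry in each row. Let the part $u$ of $A$ on these supports range over a small box of invertible nonnegative matrices. By (a), we can choose the box so that $\Phi(P)$ is below the minimum of $\Phi$ on its boundary. Write the off-support entries as $x_{ik}/T$ with $|x_{ik}|\le1$.

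Independently for each $k$, let $\gamma_k=T^{-2}$ with probability $\eta$, and otherwise draw $\gamma_k$ uniformly from $[1,1+1/T]$. Put $W=\{k:\gamma_k=T^{-2}\}$. Almost every pair of images with $W=\emptyset$ satisfies NEMR. Up to a constant,

$$\mathcal L^{\det}_{\rm IMA}=\sum_i\mathbb E\log d_i-2\log|\det A| .$$

As $T\to\infty$, uniformly on the box,

$$\log d_i=\begin{cases}\log\sum_{k\in S_i\setminus W}u_{ik}^2+o(1),&S_i\not\subseteq W,\\[3pt] -2\log T+\log\big(\|u_i\|^2+\sum_{k\notin W}x_{ik}^2\big)+o(1),&S_i\subseteq W.\end{cases}$$

After constants are removed, the loss converges uniformly to $\Phi_\eta(u)+\Psi(u,x)$, where

$$\Psi(u,x)=\sum_i\mathbb E\Big[\mathbf 1_{S_i\subseteq W}\log\Big(1+\|u_i\|^{-2}\sum_{k\notin W}x_{ik}^2\Big)\Big].$$

The function $\Phi_\eta$ is continuous. It converges uniformly to $\Phi$ as $\eta\to0$, because $\Pr(W=\emptyset)\to1$. Fix $\eta>0$ so small that $\Phi_\eta$ is minimized only at interior points.

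Each event $W=S_i$ has positive probability, so $\Psi\ge0$ vanishes exactly when $x=0$. The limit is therefore minimized only in the interior of the full box. By uniform convergence, this box is a trap for large $T$. ∎
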